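# COLLINEARITY AND ACCURACY IN POLYNOMIAL–TRIGONOMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eubank and Speckman (1987) corrected the boundary bias of trigonometric regression with a few polynomial terms, and argued that the resulting regressors are less collinear than powers. We determine how little collinearity is possible when the $m$ regressors are polynomials of bounded degree and sinusoids with arbitrary frequencies, phases and amplitudes. If the approximation error on the unit ball of the Sobolev space $H^s$ is to be $O(m^{-s})$, the least $L_2$ condition number has exact order $\log m$ for $s=2$ and $m^{s-2}$ for $s>2$. If the condition number may not exceed a fixed $\kappa$, the least error for every $s\ge2$ is $m^{-\theta+o(1)}$, where $\theta=3/2+\pi^{-1}\arcsin(1-\kappa^{-2})$. Corresponding results hold for the risk and design matrix of $n$ equally spaced observations, for $\kappa>1$ and frequencies at most $n^{1/2}$.

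Keywords: Nonparametric regression; Condition number; Nonharmonic Fourier series

## 1. INTRODUCTION

Suppose that
$$y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $t_i\in[0,2\pi]$ and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Polynomial–trigonometric regression (PTR) fits $1,t,\dots,t^d$ and the first $\lambda$ sines and cosines by least squares. Eubank and Speckman (1987) proved that PTR, and two variants using only sines or only cosines, attain optimal rates on Sobolev classes.

Polynomial regression attains these rates too. Their case for PTR was that it reduces collinearity without orthogonalization, a claim they supported by computing singular values of design matrices. We ask how far this reduction can go if the frequencies and phases are chosen freely.

For the standard class of functions with two square integrable derivatives, quadratic PTR with $m$ terms has condition number of order $m^{3/2}$. The sine variant with a linear polynomial has order $m^{1/2}$. We show that sinusoids alone can retain the optimal rate with condition number of order $\log m$, and that no smaller order is possible. We also find the exact order for every greater smoothness, and the exact exponent of convergence under a fixed bound on the condition number.

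Earlier work comes from two directions. Adcock and Huybrechs (2019) give lower bounds on the condition numbers of particular systems, algebraic for the Fourier basis augmented by polynomials and exponential for Fourier extensions. The general barriers of Platte, Trefethen and Kuijlaars (2011) and Adcock, Hansen and Shadrin (2014) concern a different quantity, the sensitivity of the fitted function to the data.

Closer to our question is the study of exponential bases in Sobolev spaces (Russell (1982)). Ivanov and Kalton (2002) show that a fixed Riesz basis of complex exponentials in $L_2$ ceases to be an unconditional basis of $H^s$ at a critical index. Our bounds are quantitative and apply to finite systems, which may change with $m$ and need not pair each sine with a cosine. We know of no earlier bounds of this kind. Our constructions develop the shifted frequencies of Levinson (1940), Kadec (1964) and Moiseev (1984), and we analyze them with generating functions as in Pavlov (1979).

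Section 2 treats the problem in $L_2$, and Section 3 passes to finite designs. Section 4 gives conclusions. Four lemmas are proved in the Appendix.

## 2. REGRESSION ON POLYNOMIALS AND SINUSOIDS

Fix $d\ge0$. A *system* is a list of linearly independent real functions $f_1,\dots,f_m$ on $[0,2\pi]$. It consists of sinusoids $a_j\cos(\omega_jt+\varphi_j)$, $\omega_j\ge0$, and possibly a basis for the polynomials of degree at most $d'$, for some $d'\le d$.

Write $\|\cdot\|$ for the $L_2[0,2\pi]$ norm and $|\cdot|$ for the Euclidean norm. Let $X\beta=\sum\beta_jf_j$, let $P$ be the orthogonal projection onto the range $V$ of $X$, and put $Q=I-P$. Define
$$\kappa(X)=\frac{\max_{|\beta|=1}\|X\beta\|}{\min_{|\beta|=1}\|X\beta\|},\qquad E_s(X)=\sup_{\|\mu\|_{H^s}\le1}\|Q\mu\|.$$
Here $H^s$ is the space of restrictions of $H^s(\mathbb R)$ to the interval. For integer $s$ its norm is equivalent to $\|\mu\|+\|\mu^{(s)}\|$. The letters $c,C$ denote positive constants that do not depend on $m$ or on the system, and $\asymp$ denotes equality up to such constants.

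### 2.1 LOWER BOUNDS

Both lower bounds use the invariance of $V$ under $L=-d^2/dt^2$. After multiplying $X$ by a scalar we may assume that, for $\kappa\ge\kappa(X)$ and all real or complex $\beta$,
$$\|X\beta\|\le|\beta|\le\kappa\|X\beta\|.\tag{2.1}$$

For $\operatorname{Re}\tau>0$ let $R_\tau$ be the inverse of $L+\tau^2$ on the complexification of $V$. Assign the frequency $\omega_j=0$ to each polynomial column, and set
$$\beta(\tau)=\big(\beta_j/(\omega_j^2+\tau^2)\big)_{j\le m}.$$
Suppose that $v=X\beta$ has polynomial part $v_{\rm pol}$. Since $L$ is nilpotent on polynomials of degree at most $d$,
$$\|R_\tau v-X\beta(\tau)\|\le C|\tau|^{-4}\|v_{\rm pol}\|\le C|\tau|^{-4}|\beta|,\qquad|\tau|\ge1.\tag{2.2}$$

Let $G_\tau$ be the inverse of $L+\tau^2$ under zero boundary values. It is diagonal in the orthonormal basis $e_k(t)=\pi^{-1/2}\sin(kt/2)$, $k\ge1$, with eigenvalues $(k^2/4+\tau^2)^{-1}$. The null space of the differential expression $L+\tau^2$ is
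$$\mathcal K_\tau=\operatorname{span}\{e^{-\tau t},e^{-\tau(2\pi-t)}\}.$$
Hence, for $v\in V$,
$$k_\tau(v):=R_\tau v-G_\tau v\in\mathcal K_\tau,\qquad QG_\tau v=-Qk_\tau(v).\tag{2.3}$$
In particular $QG_\tau P$ has rank at most two.

**Theorem 1.** Every system satisfies

(i) $\kappa(X)\max(\|Qe^t\|,\|Qe^{-t}\|)\ge cm^{-2}$,

(ii) $\kappa(X)E_2(X)\ge cm^{-2}\log(2m)$,

where $c$ depends only on $d$.

Part (i) implies $\kappa(X)E_s(X)\ge c_sm^{-2}$ for every $s$. Thus an error $O(m^{-s})$ requires a condition number of order at least $m^{s-2}$, and of order at least $\log m$ when $s=2$.

**Proof.** Put $\kappa=\kappa(X)$ and $N=2m$. Let $\Pi_M$ be the projection onto the span of $\{e_k:k>M\}$, and let
$$a=\sum_{k\ge1}\frac{4k}{k^2+4}\,e_k.$$
Integration by parts shows that $a$ is a multiple of $\sinh(2\pi-t)$, so $a\in\mathcal K_1$. Lemma 1 in the Appendix states that, for $0\le M\le N$,
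$$\|Q\Pi_Ma\|\le N^{-1/2}/16\quad\Longrightarrow\quad\|\Pi_MQG_1P\Pi_M\|\ge cN^{-2}.\tag{2.4}$$

For (i), take $M=0$. If the hypothesis of (2.4) fails, (i) is immediate. Otherwise (i) follows from (2.3), since (2.1) and (2.2) give $\|k_1(v)\|\le C\kappa\|v\|$.

For (ii), write $E=E_2(X)$. By (i) we may assume that $N$ is large, and since $\kappa\ge1$ we may assume that $E\le N^{-2}\log N$. Take $M=\lfloor N^{1/2}\rfloor$. Then $\|\Pi_Ma\|_{H^2}\le CM^{3/2}$, so (2.4) applies. It gives unit vectors $v_0,g_0$ in the range of $\Pi_M$ such that $v=Pv_0$ and $g=Qg_0$ satisfy $\langle G_1v,g\rangle\ge cN^{-2}$.

For real $\tau\ge1$ the maps $G_\tau:L_2\to H^2$ are uniformly bounded, so $\|G_\tau Q\|=\|QG_\tau\|\le CE$. Therefore
$$\|G_\tau g\|\le CE,\qquad\|G_1v\|\le\|G_1v_0\|+\|G_1Qv_0\|\le C/N.$$
The identity $G_1-G_\tau=(\tau^2-1)G_\tau G_1$ and (2.3) now give
$$-\langle k_\tau(v),g\rangle=\langle G_\tau v,g\rangle\ge cN^{-2},\qquad1\le\tau\le N^{1/4}.$$
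Let $F$ be the sum of $k_{2^p}(v)$ over the integers $p\ge0$ with $2^p\le N^{1/4}$. Since $g\perp V$ and $\|g\|\le1$,
$$cN^{-2}\log N\le|\langle F,g\rangle|\le E\|F\|_{H^2}.$$
It remains to prove that $\|F\|_{H^2}\le C\kappa$.

Put $w_p=4^pk_{2^p}(v)$. For each $\omega\ge0$ the sequence $4^p/(\omega^2+4^p)$ is monotone and lies in $[0,1]$, so its squared increments sum to at most one. Apply this to the coordinates of $\beta(\tau)$ and to the eigenvalues of $G_\tau$. With (2.1) and (2.2) we obtain
$$\sum_{p\ge0}\|w_{p+1}-w_p\|^2\le C\kappa^2.$$

Consider the functions $2^{p/2}e^{-2^pt}$ and $2^{p/2}e^{-2^p(2\pi-t)}$. The four with indices $p$ and $p+1$ have a nonsingular Gram matrix, which tends to a nonsingular limit as $p\to\infty$. Thus $\|w_p\|\le C\|w_{p+1}-w_p\|$. Inner products between functions with indices $p$ and $q$ are $O(2^{-|p-q|/2})$. Consequently, summing over the indices used in $F$,
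$$\|F''\|^2=\Big\|\sum_pw_p\Big\|^2\le C\sum_p\|w_p\|^2\le C\kappa^2.$$
Also $\|F\|\le\sum4^{-p}\|w_p\|\le C\kappa$, and (ii) follows. □

For bounded condition numbers a stronger result holds. Define
$$\theta(\kappa)=\frac32+\frac1\pi\arcsin(1-\kappa^{-2}),\qquad\kappa\ge1.$$
This is the solution in $[3/2,2)$ of $2\sin^2(\pi\theta/2)=\kappa^{-2}$.

**Theorem 2.** Let $\kappa\ge1$ and $\theta'>\theta(\kappa)$. Every system with $\kappa(X)\le\kappa$ satisfies
$$\|Qe^{-t}\|\ge cm^{-\theta'},$$
where $c$ depends only on $d,\kappa,\theta'$.

A single analytic function therefore limits the rate for all such systems. The proof uses $R_\tau$ to turn an accurate fit of $e^{-t}$ into fits of increasingly thin boundary layers. The condition number limits how quickly these layers lose amplitude, while $m$ limits how thin they can be.

**Proof.** We may assume that $\theta'<2$. Put $f=Pe^{-t}$, $g=Qe^{-t}$ and $\varepsilon=\|g\|>0$. We may also assume that $\varepsilon\le\|e^{-t}\|/2$.

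*Step 1: boundary layers.* Let $v=(L+1)f=X\beta$ and $N(r)=|\beta(r)|$. The map $L+1$ is invertible on polynomials of degree at most $d$, and the sinusoid coordinates of $\beta(1)$ are those of $f$. Hence (2.1) gives $\|v_{\rm pol}\|\le C$ and $N(1)\ge c$. The function $N(r)$ decreases to zero and $r^2N(r)$ is nondecreasing. In particular $N(r)\ge cr^{-2}$ for $r\ge1$.

Set $g_\tau=g+(1-\tau^2)G_\tau g$. Then $(L+\tau^2)g_\tau=(L+1)g=-v$, and so
$$\chi_\tau:=R_\tau v+g_\tau=\ell_1(\tau)e^{-\tau t}+\ell_2(\tau)e^{-\tau(2\pi-t)}.$$
Evaluation at the endpoints shows that $\ell=(\ell_1,\ell_2)$ is analytic for $\operatorname{Re}\tau>0$ and real for real $\tau$.

Let $T$ be large, put $K=T^4$, and define $\phi\in(0,\pi/2)$ by $\cos\phi=T^{-2}$. All order symbols below refer to $T\to\infty$ and are uniform over systems. If $|\arg\tau|\le\phi$, then $|\omega^2+\tau^2|\ge(\omega^2+|\tau|^2)\cos\phi$. For such $\tau$ with $|\tau|\ge1$,
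$$N(|\tau|)\le|\beta(\tau)|\le T^2N(|\tau|),\qquad\|g_\tau\|\le T^2\varepsilon.\tag{2.5}$$
If also $|\tau|\ge K$ and $N(|\tau|)\ge K\varepsilon$, then (2.2), (2.5) and $\operatorname{Re}\tau\ge T^2$ give
$$\|X\beta(\tau)-\chi_\tau\|=O(T^{-2})\|X\beta(\tau)\|,\qquad\|\chi_\tau\|^2=(1+o(1))\frac{|\ell(\tau)|^2}{2\operatorname{Re}\tau}.\tag{2.6}$$

We claim that, for $T$ sufficiently large,
$$r\ge K,\quad N(re^T)\ge K\varepsilon\quad\Longrightarrow\quad N(re^T)\ge e^{-\theta'T}N(r).\tag{2.7}$$
Suppose instead that $N(re^T)=e^{-\vartheta T}N(r)$ with $\theta'<\vartheta\le2$. Let $\mathcal J=[\log r,\log r+T]$.

*Step 2: an average bound for $\ell$.* On $\mathcal J\times[-\phi,\phi]$ the function $U(x,y)=\log|\ell(e^{x+iy})|$ is smooth, subharmonic and even in $y$. By (2.5) and (2.6),
$$U(x,y)=\log N(e^x)+x/2+O(\log T),\tag{2.8}$$
and $\log N(e^x)$ has Lipschitz constant two.

Take a smooth cutoff $0\le\psi\le1$ supported in $\mathcal J$, equal to one except within distance one of the ends, with $|\psi''|\le C$. Subharmonicity gives
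$$\frac{d^2}{dy^2}\int\psi U\,dx\ge-\int\psi''U\,dx\ge-C\log T.$$
The last inequality uses (2.8) and the fact that $\psi''$ has integral zero near each end. By evenness and (2.8),
$$\int_{\mathcal J}[U(x,\phi)-U(x,0)]\,dx\ge-C\log T.$$

Fix $H$ and let $|h|\le H$. The integral of $U(x,0)-U(x+h,0)$ over $\mathcal J\cap(\mathcal J-h)$ reduces to two end pieces. By (2.8) it equals $(\vartheta-\tfrac12)hT+o(T)$. Jensen's inequality therefore gives
$$\int_{\mathcal J\cap(\mathcal J-h)}e^{U(x,\phi)-U(x+h,0)}dx\ge(1-o(1))\,Te^{(\vartheta-1/2)h}.\tag{2.9}$$

*Step 3: a test vector.* Define $\xi\in\mathbb R^m$ by $\xi_j=\beta_j\Psi(\omega_j)$, where
$$\Psi(\omega)=\int_{\mathcal J}\frac{\sqrt2\,e^{x/2}}{|\ell(e^x)|(\omega^2+e^{2x})}\,dx.$$
By (2.6), $X\xi$ is within $O(1/T)$ of the integral over $\mathcal J$ of the functions $\sqrt2e^{x/2}\chi_{e^x}/|\ell(e^x)|$. The inner product of those with indices $x$ and $x'$ is at most $\operatorname{sech}((x-x')/2)+O(e^{-K})$. Hence
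$$\|X\xi\|^2\le2\pi T+o(T).\tag{2.10}$$

To bound $|\xi|$ from below, we show that, uniformly for $\omega\ge0$,
$$\frac{4\cos\phi}\pi\int_{\mathcal J}\frac{e^{4x}\Psi(e^x)^2}{|\omega^2+e^{2x+2i\phi}|^2}\,dx\le(1+o(1))\Psi(\omega)^2.\tag{2.11}$$
Since $\Psi$ decreases and $\omega^2\Psi(\omega)$ increases, the integrand is at most $\Psi(\omega)^2/D(q)$, where
$$q=\frac{\min(\omega,e^x)^2}{\max(\omega,e^x)^2},\qquad D(q)=(1-q)^2+4q\cos^2\phi.$$
As $1/D\le1+q(2-q)/D$,
$$\int_{\mathcal J}\frac{dx}{D(q)}\le T+\int_0^1\frac{2-q}{D(q)}\,dq=(1+o(1))\frac\pi{4\cos\phi}.$$
This proves (2.11).

Put $\omega=\omega_j$ in (2.11), multiply by $\beta_j^2$ and sum. Then apply (2.1), (2.6), the Cauchy–Schwarz inequality and (2.9). Up to factors $1+o(1)$,
$$\begin{aligned}|\xi|^2&\ge\frac2\pi\int_{\mathcal J}e^{3x}\Psi(e^x)^2e^{2U(x,\phi)}dx\\&\ge\frac4{\pi T}\Big(\iint_{\mathcal J^2}\frac{e^{(x'-x)/2}}{1+e^{2(x'-x)}}\,e^{U(x,\phi)-U(x',0)}dx\,dx'\Big)^2\\&\ge\frac{4T}\pi\Big(\int_{-H}^H\frac{\cosh((\vartheta-1)h)}{2\cosh h}\,dh\Big)^2.\end{aligned}$$
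The last integral decreases if $\vartheta$ is replaced by $\theta'$, and it then tends to $\pi/(2\sin(\pi\theta'/2))$ as $H\to\infty$. Since $\theta'>\theta(\kappa)$, we have $\pi/\sin^2(\pi\theta'/2)>2\pi\kappa^2$. Choosing first $H$ and then $T$ large, we contradict (2.1) and (2.10). This proves (2.7).

*Step 4: conclusion.* Fix this $T$. If $N(K)\le K\varepsilon$, then $\varepsilon\ge c$ and we are done. Otherwise choose $r_1>K$ with $N(r_1)=K\varepsilon$. Iterating (2.7) from $r=K$, and using the monotonicity of $r^2N(r)$ for the last incomplete step, gives $\varepsilon\ge cr_1^{-\theta'}$.

Each column satisfies $\|f_j\|_\infty\le C\|f_j\|\le C$. For frequencies below one this follows from $\|f_j''\|\le\|f_j\|$, and the other cases are immediate. Thus $v_1=X\beta(r_1)$ satisfies $\|v_1\|_\infty\le Cm^{1/2}\|v_1\|$. By (2.6),
$$\tfrac12\|v_1\|\|\chi_{r_1}\|\le\langle v_1,\chi_{r_1}\rangle\le\|v_1\|_\infty\|\chi_{r_1}\|_{L_1}\le C(m/r_1)^{1/2}\|v_1\|\|\chi_{r_1}\|.$$
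Hence $r_1\le Cm$, which completes the proof. □

### 2.2 SELECTION OF THE FREQUENCIES

The lower bounds can be matched without polynomial terms. Let $b:[0,\infty)\to[0,B]$ be Lipschitz, with
$$b(0)=0,\qquad b'(x)\ge-\tfrac12,\qquad|b'(x)|\le B/(1+x).\tag{2.12}$$
Define frequencies and regressors by
$$\omega_k+b(\omega_k)=k/2,\qquad f_k(t)=\sin\big(\omega_kt+\pi b(\omega_k)\big),\qquad k\ge1.\tag{2.13}$$
The choice $b=0$ gives the ordinary sine series.

**Theorem 3.** For all sufficiently large $m$, each of the following is achieved by suitably scaled functions $f_1,\dots,f_m$ of the form (2.13).

(i) $E_2(X)\le Cm^{-2}$ and $\kappa(X)\le C\log m$.

(ii) For given $s>2$, $E_s(X)\le C_sm^{-s}$ and $\kappa(X)\le C_sm^{s-2}$.

(iii) For given $\kappa\ge1$ and $\theta'<\theta(\kappa)$, $E_2(X)\le C_{\kappa,\theta'}m^{-\theta'}$ and $\kappa(X)\le\kappa$.

**Proof.** Put
$$u(r)=\exp\int_0^r\frac{2b(x)}x\,dx,\qquad h_p=2^{-3p/2}u(2^p),\qquad J=\lceil\log_2m\rceil.$$
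Lemma 3 in the Appendix gives
$$\kappa(X)^2\le C\sum_{p=0}^Jh_p^2\sum_{p=0}^Jh_p^{-2},\qquad E_s(X)^2\le\frac C{m^4h_J^2}\sum_{p=0}^J4^{(2-s)p}h_p^2.\tag{2.14}$$

For (i) and (ii), let $b$ rise linearly from $0$ to $b_1$ on $[0,1]$, stay constant until $m_1$, rise linearly to $b_2$ on $[m_1,2m_1]$, and stay constant thereafter.

For (i), take $b_1=3/4$, $b_2=1$ and $m_1=m/\log m$. Then $h_p^2\asymp\max(1,2^p/m_1)$. Each of $h_J^2$, $\sum h_p^2$ and $\sum h_p^{-2}$ has order $\log m$, so (2.14) gives the result.

For (ii), put $\rho=s-2$ and take $b_1=(3+\rho)/4$, $b_2=(3+3\rho)/4$ and $m_1=m^{1/2}$. Then
$$h_p\asymp2^{\rho p}\max\big(2^{-\rho p/2},(2^p/m)^{\rho/2}\big).$$
Thus $\sum h_p^2\asymp h_J^2\asymp m^{2\rho}$, and the other two sums in (2.14) are bounded.

For (iii), choose $\alpha\in[0,1/2)$ with $3/2+\alpha\ge\theta'$ and $1-\sin\pi\alpha>\kappa^{-2}$. If $\kappa=1$, take $\alpha=0$ instead. For a large constant $\Omega$ let
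$$b(x)=\frac{\arctan x}\pi+\frac{\alpha(x)}2,\qquad\alpha(x)=\alpha\min\Big\{1,\Big(\frac{\log x}{\log\Omega}-1\Big)_+\Big\}.$$
For fixed $\Omega$ we have $h_p\asymp2^{(\alpha-1/2)p}$, so (2.14) gives $E_2\le Cm^{-3/2-\alpha}$.

We estimate the condition number directly. Write $b_k=b(\omega_k)$ and $\alpha_k=\alpha(\omega_k)$. Regressors with indices of opposite parity are orthogonal. For $j\ne k$ of equal parity,
$$\langle f_j,f_k\rangle=\frac{\sin\pi(b_j+b_k)}{\omega_j+\omega_k}-\frac{\sin\pi(b_j-b_k)}{\omega_j-\omega_k},\qquad\|f_k\|^2=\pi+\frac{\sin2\pi b_k}{2\omega_k}.\tag{2.15}$$
When $\alpha_j=\alpha_k=0$, both fractions in the first formula equal $\cos\pi b_j\cos\pi b_k$, and the inner product vanishes. This settles $\kappa=1$.

In general, work within one parity class and put
$$A_{jk}=\frac{(\sin\pi\alpha_j\,\sin\pi\alpha_k)^{1/2}}{\omega_j+\omega_k}.$$
This matrix is positive semidefinite and is supported on frequencies above $\Omega$, where $\omega_k=(1+o(1))k/2$ as $\Omega\to\infty$. Hilbert's inequality gives $\|A\|\le\pi\sin\pi\alpha+o(1)$.

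By (2.12) and (2.15), the off-diagonal entries $\langle f_j,f_k\rangle+A_{jk}$ are $O(1/(j+k))$, uniformly in $\Omega$. For fixed $R$ they are $o(1)/(j+k)$ on $R^{-1}\le j/k\le R$. Indeed, they vanish unless one frequency exceeds $\Omega$. In that case both frequencies are large, $\alpha_j-\alpha_k=o(1)$, and $xb'(x)=o(1)$ between them. Schur's test with weights $k^{-1/2}$ bounds the norm of this off-diagonal matrix by $o(1)+CR^{-1/2}$, and $R$ is arbitrary.

Finally, $A_{kk}=O(1/\Omega)$, and the numbers $\|f_k\|^2$ are bounded below and equal $\pi+o(1)$ on the support of $A$. After scaling the columns to unit norm, the Gram matrix therefore has spectrum in
$$[\,1-\sin\pi\alpha-o(1),\ 1+o(1)\,],$$
uniformly in $m$. A large $\Omega$ gives $\kappa(X)\le\kappa$. □

### 2.3 EXAMPLES

Consider the three estimators of Eubank and Speckman (1987), with $d\ge1$, a fixed polynomial basis and sinusoids of unit amplitude. The sine variant has $d$ odd and the cosine variant has $d$ even. Both are defined on $[0,\pi]$ and become systems after a change of scale.

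Integration by parts shows that a polynomial of degree at most $d$ has $k$th series coefficient $\sum_{j=1}^d\gamma_jk^{-j}$, where the $\gamma_j$ depend on $k$ only through its parity. These numbers determine the polynomial, apart from any constant term belonging to the series. The powers $x^{-j}$ are independent in $L_2[1,\infty)$, so comparison with an integral shows that the squared tail beyond $\lambda$ has order
$$\sum_j|\gamma_j|^2\lambda^{1-2j},\tag{2.16}$$
summed over both parities. The smallest order is attained by the Bernoulli polynomial $\sum_kk^{-d}\cos(kt-\pi d/2)$. Thus $\kappa(X)\asymp\lambda^{d-1/2}$ for all three estimators.

Eubank and Speckman obtain the optimal rate on $H^d$ for PTR and on $H^{d+1}$ for the variants. For smoothness $s>2$, these condition numbers exceed the least possible order by factors $\lambda^{3/2}$ and $\lambda^{1/2}$, respectively.

They left the choice among the three estimators open, and Theorem 1 supplies a criterion. On $H^{d+2}$ a further integration by parts gives error $O(\lambda^{-d-3/2})$ for both variants, which therefore attain the order in Theorem 1(i). For PTR, (2.16) with $d+1$ in place of $d$ shows that the error in fitting $t^{d+1}$ has order $\lambda^{-d-1/2}$. At the same order of collinearity, PTR loses a factor $\lambda$.

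## 3. FINITE DESIGNS

Return to (1.1). Let $\delta_n$ be the Kolmogorov–Smirnov distance between the empirical distribution of the design and a distribution with a fixed continuous positive density $w$. We assume $\delta_n=O(1/n)$, as holds for quantile designs.

Consider nonrandom systems whose frequencies are at most $n^{1/2}$ and whose design matrix $(f_j(t_i))$ has full column rank. Let $\kappa_n$ be the condition number of this matrix. Write $\|f\|_n^2=n^{-1}\sum f(t_i)^2$, and for the least squares estimator $\hat\mu$ put
$$\mathcal R_n=\sup_{\|\mu\|_{H^s}\le1}\mathrm E\|\hat\mu-\mu\|_n^2.$$

**Theorem 4.** Let $s\ge2$, and make the assumptions above.

(i) If $\mathcal R_n=O(n^{-2s/(2s+1)})$, then for large $n$ we have $\kappa_n\ge c\log n$ when $s=2$, and $\kappa_n\ge cn^{(s-2)/(2s+1)}$ when $s>2$. Both orders are attained by systems with this risk.

(ii) If $w$ is constant and $\kappa>1$ is fixed, the infimum of $\mathcal R_n$ over systems with $\kappa_n\le\kappa$ is $n^{-2\theta/(2\theta+1)+o(1)}$, where $\theta=\theta(\kappa)$.

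For $s=2$ and $\lambda\asymp n^{1/5}$, the order $\log n$ compares with $n^{3/10}$ for quadratic PTR and $n^{1/10}$ for the linear sine variant. Table 1 gives the exponents in (ii).

**Table 1. Best Exponents for a Bounded Condition Number**

| $\kappa$ | $\theta(\kappa)$ | $2\theta/(2\theta+1)$ |
|---|---|---|
| $\downarrow1$ | $3/2$ | $3/4$ |
| $\sqrt2$ | $5/3$ | $10/13$ |
| $2$ | $1.770$ | $.780$ |
| $10$ | $1.955$ | $.796$ |
| $\uparrow\infty$ | $2$ | $4/5$ |

**Proof.** The risk at $\mu$ is $\min_{v\in V}\|\mu-v\|_n^2+\sigma^2m/n$. If $m>n^{1/4}$, the variance exceeds $\sigma^2n^{-3/4}$. For both lower bounds we may therefore assume $m\le n^{1/4}$.

Let $\|f\|_w^2=\int f^2w$. As in Lemma 3 of Eubank and Speckman (1987), integration by parts gives $|\,\|f\|_n^2-\|f\|_w^2|\le2\delta_n\|f\|\|f'\|$. Hence
$$\big|\|f\|_n-\|f\|_w\big|\le Cn^{-1}\|f'\|.\tag{3.1}$$
By Lemma 4 below, $\|v'\|\le Cn^{1/2}\|v\|$ on $V$. The two norms therefore agree on $V$ to a factor $1+O(n^{-1/2})$. Thus $\kappa_n\asymp\kappa(X)$, and their ratio tends uniformly to one when $w$ is constant.

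For $\mu$ in the unit ball, its best approximants in both norms have bounded $L_2$ norm. By (3.1), the two distances from $\mu$ to $V$ differ by $O(n^{-1/2})$. It follows that
$$\mathcal R_n\asymp E_s(X)^2+m/n.$$

In (i), the risk assumption gives $m=O(n^{1/(2s+1)})$ and $E_s=O(n^{-s/(2s+1)})$, so Theorem 1 gives the lower bounds. Theorem 3 with $m\asymp n^{1/(2s+1)}$ attains them, since its frequencies are at most $m/2$.

For (ii), apply Theorem 2 with a bound slightly above $\kappa$ and Theorem 3(iii) with a bound slightly below it. Balance squared bias against variance and use the continuity of $\theta$. □

## 4. SUMMARY AND CONCLUSIONS

Among regressions on sinusoids and polynomials of bounded degree, the optimal approximation rate for two or more derivatives forces the condition number to diverge. We have found the slowest possible divergence, and the best exponent when the condition number is bounded. For two derivatives, shifting the frequencies and phases replaces a power of $m$ by $\log m$.

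These results concern the regressors as they are entered in the regression. Orthogonalization removes collinearity without changing the fit, but the columns then generally cease to be sinusoids or low order polynomials. The bound on the degree is also essential, as the Legendre polynomials show.

## APPENDIX

The first lemma bounds a commutator through a trace pairing, a device familiar from perturbation theory (cf. Voiculescu (1979)).

**Lemma 1.** Implication (2.4) holds for $N=2m$ and $0\le M\le N$.

**Proof.** Use coordinates in the basis $e_k$, and let $\Pi$ project onto the indices $N<j\le2N$. For these indices $1/N\le a_j\le4/N$. We have
$$\langle Q\Pi_Ma,\Pi a\rangle=\sum_{N<j\le2N}a_j^2(1-P_{jj})-\sum_{N<j\le2N}\ \sum_{k>M,\,k\ne j}a_ja_kP_{jk}.$$
The hypothesis bounds the left side by $1/(4N)$. Since $0\le P_{jj}\le1$ and $\operatorname{tr}P=m$, the first sum is at least $1/(2N)$. The double sum is therefore at least $1/(4N)$.

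Let $\Gamma=G_1P-PG_1=QG_1P-(QG_1P)^*$. By (2.3) its rank is at most four. For $j\ne k$,
$$a_ja_kP_{jk}=Y_{jk}\Gamma_{jk},\qquad Y_{jk}=\frac{4jk}{k^2-j^2}=2j\Big(\frac1{k-j}+\frac1{k+j}\Big).$$
Set $Y_{jk}=0$ outside the range of summation. Hilbert's inequalities give $\|Y\|\le8\pi N$. Hence
$$\frac1{4N}\le4\|Y\|\,\|\Pi_M\Gamma\Pi_M\|\le64\pi N\,\|\Pi_MQG_1P\Pi_M\|.\qquad\square$$

In the next two lemmas $b$ satisfies (2.12), and constants depend only on $B$ and $s$. The points $0,\pm\omega_k$ are uniformly separated, and $|\omega_k-k/2|\le B$. We use the standard inequality
$$\Big\|\sum_\omega\beta_\omega e^{i\omega x}\Big\|_{L_2(\Delta)}\le C|\beta|\tag{A.1}$$
for uniformly separated real frequencies and intervals $\Delta$ of length at most $2\pi$ (see Young (1980)).

**Lemma 2.** Let $S$ be either of the entire functions
$$\prod_{k\text{ odd}}(1-z^2/\omega_k^2),\qquad z\prod_{k\text{ even}}(1-z^2/\omega_k^2),$$
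and let $\Lambda$ be its zero set. Then
$$|S(z)|\asymp u(|z|)\,e^{\pi|\operatorname{Im}z|}\min\{1,\operatorname{dist}(z,\Lambda)\}.$$
In particular $|S'(\omega_k)|\asymp u(\omega_k)$ for $\omega_k\in\Lambda$.

**Proof.** First let $y=\operatorname{Im}z\ge1$ and $r=|z|$. Put $\nu(x)=x+b(x)$ and $\psi(x)=\lfloor x\rfloor-x+1/2$. In the two cases, the number $Z(x)$ of zeros in $(0,x]$ is
$$\nu(x)+\psi(\nu(x)+\tfrac12)\qquad\text{or}\qquad\nu(x)+\psi(\nu(x))-\tfrac12.$$
Integration by parts shows that the logarithm of the modulus of the infinite product is $\int_0^\infty Z(x)\operatorname{Re}K(x)\,dx$, where
$$K(x)=\frac2x-\frac1{x-z}-\frac1{x+z}.$$

The term $x$ in $Z$ contributes $\pi y$. To evaluate the contribution of $b$, use $K=2/x+O(1/r)$ for $x\le r/2$ and $K=O(r^2/x^3)$ for $x\ge2r$. On $[r/2,2r]$ the integral of $\operatorname{Re}K$ is bounded, and $|b(x)-b(r)||K(x)|\le C/r$. Thus $b$ contributes $\log u(r)+O(1)$.

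On $[0,1]$ the remainder $Z-\nu$ is $O(x)$ and contributes $O(1)$. On $[1,\infty)$ write the sawtooth term as $\psi\nu'-\psi b'$. The first part has a bounded primitive and the second is $O(1/x)$. On this half-line $K$ has uniformly bounded variation and $L_2$ norm, so both parts contribute $O(1)$. In the second case the constant $-1/2$ contributes
$$-\tfrac12\log|1-z^2|=-\log|z|+O(1),$$
which cancels the factor $z$.

This proves the estimate for $y\ge1$, and conjugation gives it for $y\le-1$. For $|y|\le1$, separation of the zeros gives
$$\frac{|S(x+iy)|^2}{|S(x+i)|^2}=\prod_{\omega\in\Lambda}\frac{(x-\omega)^2+y^2}{(x-\omega)^2+1}\asymp\min\{1,\operatorname{dist}(x+iy,\Lambda)\}^2.\qquad\square$$

**Lemma 3.** For $s\ge0$ and $m\ge\max(4,4B)$, the system (2.13) satisfies (2.14).

**Proof.** Redefine $b$ to fall linearly to zero on $[2^J,2^{J+1}]$ and to vanish afterwards. This changes neither $f_1,\dots,f_m$ nor $h_0,\dots,h_J$, and (2.12) holds with $3B$ in place of $B$. Now $h_p\le C2^{-3(p-J)/2}h_J$ for $p>J$.

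In the variable $x=t-\pi$, the regressors are $\pm\cos\omega_kx$ for odd $k$ and $\pm\sin\omega_kx$ for even $k$. We may drop the signs and treat the two parity classes separately. With the corresponding $S$, define
$$F_\beta(z)=\sum_k\beta_k\frac{2\omega_kS(z)}{S'(\omega_k)(z^2-\omega_k^2)},$$
so that $F_\beta(\omega_k)=\beta_k$.

Let $\Delta_0=[0,1)$ and $\Delta_p=[2^{p-1},2^p)$ for $p\ge1$. If $\beta$ is supported on frequencies in $\Delta_q$, then
$$\|F_\beta(\cdot+i)\|_{L_2(\Delta_p)}\le C\frac{h_p}{h_q}\min(1,4^{p-q})\,|\beta|.\tag{A.2}$$
For $|p-q|\ge2$, Lemma 2 bounds the coefficient of $\beta_k$ by $C2^qu(2^p)/(u(2^q)4^{\max(p,q)})$, and (A.2) follows from the Cauchy–Schwarz inequality. For $|p-q|\le1$, use partial fractions and
$$\Big\|\sum_k\frac{\beta_k}{\,\cdot+i\mp\omega_k}\Big\|_{L_2(\mathbb R)}\le C|\beta|.$$
By Plancherel's theorem, this last bound is (A.1) summed over successive intervals with exponentially decreasing weights.

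Suppose that $\beta$ is supported on $k\le m$. By Lemma 2 and the Paley–Wiener theorem, $F_\beta$ is the cosine or sine transform of a function $g$ on $[-\pi,\pi]$. Summing (A.2) gives
$$\|g\|^2\le C\|F_\beta(\cdot+i)\|_{L_2(\mathbb R)}^2\le C|\beta|^2\sum_{p=0}^Jh_p^2\sum_{q=0}^Jh_q^{-2}.$$
Since $|\beta|^2=\langle g,X\beta\rangle$, this bounds the smallest singular value from below. The largest is bounded by (A.1), so the first part of (2.14) follows.

For the second part, let $g\perp V$ have unit norm. Its even and odd parts are each orthogonal to $V$, so it suffices to treat even or odd $g$. Let $F$ be its cosine or sine transform, and put $\beta_k=F(\omega_k)$ in the corresponding parity class. Then $\beta_k=0$ for $k\le m$, and $|\beta|\le C$ by the dual of (A.1).

The function $F/S$ is even and meromorphic, with no pole at zero. By the Riemann–Lebesgue lemma, Lemma 2 and $u\ge1$, it tends to zero on large circles that stay a fixed distance from $\Lambda$. The residue theorem gives $F=F_\beta$.

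Only blocks $q\ge J-2$ occur in this expansion, and $4^qh_q=2^{q/2}u(2^q)$ grows at least geometrically. Hence (A.2) gives
$$\|F(\cdot+i)\|_{L_2(\Delta_p)}\le C4^{p-J}h_p/h_J,\qquad p\le J.$$
The norm of $F(\cdot+i)$ on the whole line is at most $C$. Write $\langle\mu,g\rangle=\langle e^x\mu,e^{-x}g\rangle$ and extend $e^x\mu$ to $H^s(\mathbb R)$. For $\|\mu\|_{H^s}\le1$, Plancherel's theorem yields
$$|\langle\mu,g\rangle|^2\le C\int\frac{|F(\xi+i)|^2}{(1+\xi^2)^s}\,d\xi\le C\sum_{p=0}^J4^{-ps}16^{p-J}\frac{h_p^2}{h_J^2}+C4^{-Js}.$$
The last term has the size of the term $p=J$. Taking the supremum over $g$ and $\mu$ completes the proof. □

**Lemma 4.** If the frequencies of a system are at most $\Omega$, then $\|v'\|\le(\Omega+Cm^2)\|v\|$ for all $v\in V$.

**Proof.** Erdélyi (2017) proves that $\|f\|_\infty\le Ck\|f\|$, with an absolute constant, for every linear combination of $k$ functions $e^{i\omega t}$ with real $\omega$. Let $\widetilde V$ be the complex span of the polynomial columns and the functions $e^{\pm i\omega_jt}$. Polynomials arise as limits when frequencies coalesce, so the inequality holds on $\widetilde V$ with $k=2m$.

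Differentiation is an operator $D$ on $\widetilde V$, with purely imaginary eigenvalues of modulus at most $\Omega$. Moreover
$$\langle(D+D^*)f,f\rangle=|f(2\pi)|^2-|f(0)|^2,$$
so $D+D^*$ has rank at most two and norm at most $Cm^2$. Put $D$ in triangular form in an orthonormal basis. Its diagonal has norm at most $\Omega$. Its strictly triangular part is that of $D+D^*$, and hence has Hilbert–Schmidt norm at most $Cm^2$. □
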